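\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Hnull}{\mathcal{H}_{\delta\le\delta_0}}
\DeclareMathOperator{\ex}{\mathbf E}

\title{E-Processes for One-Sided Tests:\\ Log-Concavity is Sufficient, and Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential tests with nuisance parameters often monitor the likelihood ratio of a maximal invariant. Gr\"unwald and Koolen proved that this process stays valid under a one-sided null if there is a sufficient statistic with monotone likelihood ratio, and asked how general the phenomenon is. We answer this for linear regression with a given error density, known or unknown scale, and adaptively chosen covariates. If the density is log-concave, the likelihood ratio is an e-process for the one-sided null under every design. If it is not, some design brings the Type-I error arbitrarily close to one. The stronger supermartingale property is much rarer. For smooth, strictly log-concave errors that are neither Gaussian nor log-gamma, it holds with known scale exactly when the design is a series-parallel network, and it fails for the two-sample t-test. Test supermartingales may attain only an arbitrarily small fraction of the growth rate of the likelihood ratio.
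\end{abstract}

\section{The Problem}

Let $U^n$ denote the information retained after $n$ observations, so that $U^n$ determines $U^{n-1}$. All martingales and stopping times refer to the filtration $(\sigma(U^n))_n$. Let $\{P_\delta:\delta\in\Delta\}$ be a model indexed by an interval $\Delta$, under which $U^n$ has positive densities relative to a common measure. We write $L_n(\delta)$ for the likelihood, ignoring factors free of $\delta$. For $\delta_0<\delta^+$, the likelihood ratio
\[
M_n=\frac{L_n(\delta^+)}{L_n(\delta_0)},\qquad M_0=1,
\]
is a martingale under $P_{\delta_0}$.

\paragraph{Three Guarantees}
Under the one-sided null $\Hnull=\{P_\delta:\delta\le\delta_0\}$ one can ask that, for every $\delta\le\delta_0$,
\begin{enumerate}
\item[(S)] $M$ is a $P_\delta$-supermartingale ($M$ is a \emph{test supermartingale});
\item[(E)] $\ex_\delta[M_\tau]\le1$ for all stopping times $\tau$ ($M$ is an \emph{e-process});
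\item[(T)] $P_\delta(\exists n: M_n\ge1/\alpha)\le\alpha$ for all $\alpha\in(0,1)$ (\emph{Type-I error control}).
\end{enumerate}
Optional stopping gives (S)$\Rightarrow$(E), and Ville's inequality gives (E)$\Rightarrow$(T).

\paragraph{Earlier Results}
Densities $(\pi_\delta)$ on $\R$ have \emph{monotone likelihood ratio} (MLR) if $\pi_{\delta'}/\pi_\delta$ is increasing whenever $\delta<\delta'$. Monotonicity is always meant in the weak sense. The basic tool is the following result of \citet[Proposition~3]{GHK}; see also \citet[Proposition~2]{GK}.

\begin{proposition}\label{prop:mlr}
If $(\pi_\delta)$ has MLR and $\delta\le\delta_0\le\delta^+$, then $\int\pi_\delta\pi_{\delta^+}/\pi_{\delta_0}\le1$.
\end{proposition}

\citet{PLHG} established one-sided validity of the t-test likelihood ratio at fixed sample sizes, and \citet{WR} asked whether it satisfies (E). \citet{GK} proved (S) whenever each $U^n$ admits a real sufficient statistic with MLR. This covers the t-test and Gaussian linear regression. Related conditions appear in the classical study of operating characteristics \citep{Ghosh}, and \citet{KK} use a strengthening of MLR for equivalence tests. Gr\"unwald and Koolen ask how far one-sided validity extends, and single out models without a one-dimensional sufficient statistic. Their own regression example leads to such models as soon as its error density is changed.

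\begin{example}[Regression]\label{ex:reg}
Let $f=e^{-\psi}$ be a positive continuous density on $\R$ that vanishes at $\pm\infty$. We observe
\[
Y_i=\sigma(\delta X_i+\beta^\top Z_i+\varepsilon_i),\qquad \varepsilon_i\ \text{i.i.d.\ with density } f,
\]
with covariates $X_i\in\R$ and $Z_i\in\R^d$, $d\ge0$. The vector $\beta$ is nuisance. The scale $\sigma$ is either nuisance as well, or known and equal to $1$. With $\sigma$ unknown, $d=0$ and $X_i=1$ give the one-sample t-test for errors $f$, while $Z_i=1$ and $X_i\in\{0,1\}$ give the two-sample t-test.

The maximal invariant $U^n$ is the orbit of $Y^n$ under the maps $(y_i)\mapsto(sy_i-b^\top Z_i)$, where $s>0$, and $s=1$ if the scale is known. Its law does not depend on the nuisance, so we compute under $\sigma=1$, $\beta=0$. A \emph{design} chooses $(X_n,Z_n)$ as a measurable function of $U^{n-1}$. It is \emph{fixed} if these functions are constant.

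Let $B_n$ be the span of $Z_1,\dots,Z_n$ and let $k=n-\dim B_n$. For a fixed design, split $\R^n$ into the nuisance directions and their orthogonal complement, with polar coordinates on the complement if $\sigma$ is unknown. The likelihood of the orbit of $y^n$ is then
\begin{equation}\label{eq:lik}
L_n(\delta;y^n)=\int_0^\infty\!\!\int_{B_n}s^{k-1}\prod_{i=1}^n f(sy_i-\delta X_i-b^\top Z_i)\,db\,ds .
\end{equation}
For known scale, set $s=1$ and omit the outer integral. If $k=0$ there is only one orbit and $L_n$ is constant.

Given the orbit of $y^n$, we have $Y_i=sy_i-b^\top Z_i$ for a random pair $(s,b)$ whose density is proportional to the integrand in \eqref{eq:lik}. We call this density the \emph{posterior}. If $Z_{n+1}\notin B_n$, then $M_{n+1}=M_n$. Otherwise (assuming $k\ge1$ if $\sigma$ is unknown), $U^{n+1}$ is the orbit of $(y^n,y)$, where $y=(Y_{n+1}+b^\top Z_{n+1})/s$ has the \emph{predictive density}
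\[
\pi_\delta(y)=L_{n+1}(\delta;y^n,y)/L_n(\delta;y^n).
\]
Hence
\begin{equation}\label{eq:step}
\ex_\delta[M_{n+1}/M_n\mid U^n]=\int\frac{\pi_\delta(y)\pi_{\delta^+}(y)}{\pi_{\delta_0}(y)}\,dy .
\end{equation}
For a general design, the next covariates are constants given $U^n$. By induction on $n$, the posteriors, the predictive densities and the likelihood \eqref{eq:lik} are therefore the same as if the realised covariates had been fixed in advance.
\end{example}

\paragraph{The Difficulty}
For non-Gaussian $f$, the likelihood \eqref{eq:lik} generally depends on the whole configuration of residuals, and there is no scalar statistic in which it could be monotone. One might look for another way to bound \eqref{eq:step} by one. We will see that this bound is usually false. Yet (E) can hold for a reason that a one-step calculation does not detect, and we determine exactly which error densities give it.

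\section{The Solution}

Instead of varying the data, we fix the data and use the shape of the likelihood in $\delta$.

\begin{lemma}\label{lem:main}
If $L_n$ is log-concave in $\delta$ for every $n$, almost surely, then $M$ is an e-process for $\Hnull$.
\end{lemma}

Our main result is that, in regression, this condition cannot be improved.

\begin{theorem}\label{thm:main}
Consider Example~\ref{ex:reg}, with known or with unknown scale, and fix $\delta_0<\delta^+$.
\begin{enumerate}
\item[(a)] If $f$ is log-concave, then $M$ is an e-process for $\Hnull$ under every design.
\item[(b)] If $f$ is not log-concave, then for all $\alpha,\gamma\in(0,1)$ there are a dimension $d$, a design and a sample size $n$ such that
\[
P_\delta(M_n>1/\alpha)>1-\gamma\qquad\text{at }\delta=2\delta_0-\delta^+<\delta_0 .
\]
\end{enumerate}
Thus log-concavity of $f$, (E) for all designs, and (T) for all designs are equivalent.
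\end{theorem}

Part (a) covers logistic, Laplace, Huber and Gumbel errors; the last gives Weibull regression with unknown shape. Part (b) covers every Student $t$ density. Its design makes just one adaptive choice, based on a statistic whose law does not depend on $\delta$.

We next ask when (E) can be strengthened to (S). Write $x=(X,Z)$, $\theta=(\delta,\beta)$ and $c=(1,0,\dots,0)$, so that $\delta=c^\top\theta$.

\begin{definition}\label{def:sp}
A \emph{design set} is a finite set $\cX=\{x_1,\dots,x_m\}$ spanning $\R^{1+d}$ such that the list $c,x_1,\dots,x_m$ cannot be split into two nonempty parts whose spans meet only in $0$.

A \emph{series-parallel network} is a graph obtained from one edge, whose endpoints are the terminals, by repeatedly doubling or subdividing edges. The set $\cX$ is \emph{series-parallel} if its points can be matched with the edges of such a network, and $c$ with an extra edge between the terminals, so that a sublist of $c,x_1,\dots,x_m$ is linearly independent exactly when its edges contain no cycle.
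\end{definition}

With known scale, excluding split lists loses nothing: observations in the part without $c$ contribute a factor free of $\delta$.

Call $f$ \emph{regular} if $\psi\in C^3$, $\psi''>0$ and $\int(1+y^2)\psi'(y)^2f(y)\,dy<\infty$. Call a regular $f$ \emph{exceptional} if $\psi'''/\psi''$ is constant. The exceptional densities are the Gaussian and, up to affine maps, the log-gamma densities. These are the densities whose location family is a one-parameter exponential family \citep{Ferguson}, and so has a real sufficient statistic.

\begin{theorem}\label{thm:super}
In (a) and (b) the scale is known and $\cX$ is a design set.
\begin{enumerate}
\item[(a)] If $\cX$ is series-parallel and $f$ is log-concave, then (S) holds for all $\delta_0<\delta^+$ and all designs with values in $\cX$.
\item[(b)] If $\cX$ is not series-parallel and $f$ is regular and not exceptional, then for every $\delta_0$ and every $\delta^+>\delta_0$ close enough to it, (S) fails for some fixed design with values in $\cX$.
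\item[(c)] If $f$ is regular and not exceptional, then in the two-sample t-test (S) fails for some $\delta_0<\delta^+$ and some fixed allocation.
\end{enumerate}
\end{theorem}

When (S) fails, insisting on a supermartingale can cost almost all of the evidence.

\begin{theorem}\label{thm:gap}
Let $f$ be logistic, the scale known, $d=1$, $\delta_0=0$ and $\delta^+=1$. For every $\gamma>0$ there are a fixed periodic design and a rate $R>0$ such that every test supermartingale $S$ for $\Hnull$ satisfies, $P_{\delta^+}$-almost surely,
\[
\limsup_{n\to\infty}\frac{\ln S_n}{n}\le\gamma R,
\qquad\text{while}\qquad
\lim_{n\to\infty}\frac{\ln M_n}{n}=R .
\]
\end{theorem}

\begin{example}[Regression, Continued]\label{ex:designs}
Let the scale be known. Consider a two-arm trial with a common effect $\delta$ and a separate baseline in each stratum. Each stratum is a path of two edges between the terminals, so (S) holds for every log-concave $f$.

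Now let $\delta$ be the slope of a straight line with unknown intercept, observed at three distinct doses. The list $c,x_1,x_2,x_3$ consists of four pairwise independent vectors in the plane, which no graph represents. Among regular densities, only the Gaussian gives (S) for all $\delta_0<\delta^+$ and all designs on these doses; the log-gamma case is treated in Appendix~\ref{app:converse}. Every log-concave density still gives (E).
\end{example}

Theorems~\ref{thm:super} and~\ref{thm:gap} are proved in the appendices. We prove the other two results here. We use the theorem of \citet{Prekopa} that integrating a jointly log-concave function over some of its variables leaves a log-concave function of the others. Its application to likelihoods is classical \citep{Pratt}. Proving (E) through a separate dominating martingale for each null distribution is also standard \citep{RRLK20}.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
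Fix $\delta\le\delta_0$ and put $\delta'=\delta+\delta^+-\delta_0\in[\delta,\delta^+]$. The increments of the concave function $\ln L_n$ over intervals of equal length decrease from left to right, so
\[
M_n=\frac{L_n(\delta^+)}{L_n(\delta_0)}\le\frac{L_n(\delta')}{L_n(\delta)}\qquad\text{for all }n .
\]
The right-hand side is a nonnegative $P_\delta$-martingale starting at $1$. Optional stopping finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), the integrand of \eqref{eq:lik} is jointly log-concave in $(\delta,s,b)$ when $k\ge1$. Pr\'ekopa's theorem and Lemma~\ref{lem:main} apply.

For (b), fix $\delta=2\delta_0-\delta^+$. We construct a sample whose likelihood has a second peak, wait for a similar sample to occur, and then use it to measure $\delta$. The scale is known until Step~4.

\emph{Step 1: a misleading block.} The continuous function $\psi$ is not convex, hence not midpoint convex. So for some $r$ the even function $\Psi_1(u)=\psi(r+u)+\psi(r-u)$ is not minimal at $0$. It tends to infinity with $|u|$, so it has a global minimiser $u_*>0$, and $\Psi_1(-u_*)<\Psi_1(0)$.

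Let $p$ and $q$ be the smallest and largest global minimisers of $\psi$. Then $u_*$ is the only global minimiser of
\[
\Psi_2(u)=\psi(p+u_*-u)+\psi(q+u_*-u).
\]
For a large integer $m$, the function $\Psi=m\Psi_1+\Psi_2$ has the unique global minimiser $u_*$ and satisfies $\Psi(-u_*)<\Psi(0)$.

As $N\to\infty$, the densities proportional to $e^{-N\Psi}$ concentrate at $u_*$. Near $u_*$, the difference $\Psi(u-u_*)-\Psi(u-2u_*)$ is bounded below by a positive constant. We may therefore fix an integer $N$ such that $\Lambda=e^{-N\Psi}$ satisfies
\begin{equation}\label{eq:peak}
\Lambda(u-2u_*)/\Lambda(u-u_*)>1/\alpha
\end{equation}
with probability greater than $1-\gamma/2$, when $u$ has density proportional to $\Lambda$. By construction there are $K$, $z\in\{\pm1\}^K$ and $y^\circ\in\R^K$ such that $\Lambda=\Lambda_{y^\circ}$, where
\[
\Lambda_y(u)=\prod_{i=1}^K f(y_i-z_iu).
\]
A \emph{block} consists of $K$ observations with $X_i=0$ and scalar nuisance covariates $z_i$.

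\emph{Step 2: one more observation.} Condition on the orbit of a block being that of $y$. Its outcomes are then $y-zu$, where $u$ has density $\rho_y\propto\Lambda_y$. Take one more observation, with error $\varepsilon$ and covariates $(X,Z)=(ta,t)$, where $a=u_*/(\delta^+-\delta_0)$ and $t>0$. The data lie in the orbit of $(y,\ t(a\delta+u)+\varepsilon)$. A change of variables in \eqref{eq:lik} gives
\[
M_{K+1}=\frac{\int\Lambda_y\big(u-2u_*+(\varepsilon-e)/t\big)f(e)\,de}
{\int\Lambda_y\big(u-u_*+(\varepsilon-e)/t\big)f(e)\,de}.
\]
As $y\to y^\circ$ and $t\to\infty$, this tends to the ratio in \eqref{eq:peak} by bounded convergence. Also $\rho_y\to\rho_{y^\circ}$ pointwise, because the normaliser
\[
\int\Lambda_y(u)\,du=\int f(e)\prod_{i\ge2}f\big(y_i-z_iz_1(y_1-e)\big)\,de
\]
is continuous in $y$. By Fatou's lemma there are a number $t$ and an open ball $B$ in the orbit space $\R^K/\R z$ such that, given any block orbit in $B$, the probability of $M_{K+1}>1/\alpha$ exceeds $1-\gamma/2$.

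\emph{Step 3: waiting.} Observe $J$ blocks, each with its own nuisance coefficient, so that $d=J$. Their orbits are independent and each has a positive density. For large $J$, at least one lies in $B$ with probability greater than $1-\gamma/2$. Attach the observation of Step~2 to the first such block, or to block $1$ if there is none. The other blocks contribute factors free of the parameter of interest. Hence $P_\delta(M_n>1/\alpha)>1-\gamma$ for $n=JK+1$.

\emph{Step 4: unknown scale.} Precede this design by the first $N'$ terms of an infinite sequence of observations with $X=0$ and $Z=0$. Let $\hat\sigma$ be the median of their absolute values, divided by the median of $|\varepsilon|$. Apply the rule of Step~3 to the blocks divided by $\hat\sigma$. This rule is scale invariant. Under $\sigma=1$ we have $\hat\sigma\to1$ almost surely as $N'\to\infty$. Since the boundary of $B$ is a null set, the chosen block eventually agrees with that of Step~3.

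For each of the $J$ fixed choices of block, the unknown-scale likelihood ratio is the $P_{\delta_0}$-conditional expectation of the known-scale ratio given the unknown-scale invariant. The conditioning $\sigma$-fields increase with $N'$. Their limit determines the known-scale invariant, because $\hat\sigma\to1$. By L\'evy's theorem, the unknown-scale ratio converges to the known-scale ratio almost surely under $P_{\delta_0}$. The same holds under $P_\delta$, which is equivalent to $P_{\delta_0}$ because only the last observation depends on the parameter. So the strict bound of Step~3 persists for large $N'$.
\end{proof}

\section{Further Discussion and Future Work}

\paragraph{Priors and Optimality}
Under the condition of Lemma~\ref{lem:main}, Tonelli's theorem shows that $M^W_n=\int L_n(\delta')\,dW(\delta')/L_n(\delta_0)$ is an e-process for $\Hnull$, for every prior $W$ on $\{\delta'\ge\delta_0\}$. The log-optimality argument of \citet{GK} needs only (E). If $\tau$ is a finite stopping time and $S$ is an e-variable for $\Hnull$ based on $U^\tau$, then $\ex_W[S/M^W_\tau]\le\ex_{\delta_0}[S]\le1$, where $\ex_W$ refers to the mixture $\int P_{\delta'}\,dW(\delta')$. Hence $\ex_W[\ln(S/M_\tau^W)]\le0$.

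Theorems~\ref{thm:main} and~\ref{thm:super} thus give parametric examples of an e-process that is log-optimal at every stopping time and is not a supermartingale. No test supermartingale $S$ dominates it either, since $S_n\ge M_n$ and $\ex_{\delta_0}[S_n]\le1=\ex_{\delta_0}[M_n]$ force $S=M$.

\paragraph{Other Models}
Lemma~\ref{lem:main} also applies to rank tests. Suppose $h(Y_i)=\delta X_i+\varepsilon_i$ for an unknown strictly increasing $h$, and let $U^n$ be the ordering of $Y^n$. Then $L_n(\delta)=\int_C\prod_if(t_i-\delta X_i)\,dt$, where $C$ is the convex cone of vectors with that ordering. This is log-concave if $f$ is. So (E) holds for proportional hazards and proportional odds, for any margin $\delta_0$.

The $\chi^2$-test extends as well. If $Y_i=\beta^\top Z_i+\varepsilon_i/s$ and $s$ is of interest, the location-invariant likelihood is $s^k\int_{B_n}\prod_if(sy_i-b^\top Z_i)\,db$. For log-concave $f$ it is log-concave in $s$, which gives (E) in both directions.

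\paragraph{Future Work}
The design in Theorem~\ref{thm:main}(b) is adaptive, and we do not know which densities give (T) for all fixed designs. Theorem~\ref{thm:super} does not classify the designs on which log-gamma errors give (S), and it does not cover the one-sample t-test. It would also be useful to have a version of Lemma~\ref{lem:main} for vector parameters of interest.

\begin{thebibliography}{99}

\bibitem[Brylawski(1971)]{Brylawski}
T.~H. Brylawski. A combinatorial model for series-parallel networks. \emph{Trans. Amer. Math. Soc.}, 154:1--22, 1971.

\bibitem[Crapo(1967)]{Crapo}
H.~H. Crapo. A higher invariant for matroids. \emph{J. Combin. Theory}, 2:406--417, 1967.

\bibitem[Duffin(1965)]{Duffin}
R.~J. Duffin. Topology of series-parallel networks. \emph{J. Math. Anal. Appl.}, 10:303--318, 1965.

\bibitem[Ferguson(1962)]{Ferguson}
T.~S. Ferguson. Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.}, 33:986--1001, 1962.

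\bibitem[Ghosh(1960)]{Ghosh}
J.~K. Ghosh. On the monotonicity of the OC of a class of sequential probability ratio tests. \emph{Calcutta Statist. Assoc. Bull.}, 9:139--144, 1960.

\bibitem[Greene and Zaslavsky(1983)]{GZ}
C.~Greene and T.~Zaslavsky. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. \emph{Trans. Amer. Math. Soc.}, 280:97--126, 1983.

\bibitem[Gr\"unwald et~al.(2024)]{GHK}
P.~Gr\"unwald, R.~de~Heide, and W.~M. Koolen. Safe testing. \emph{J. R. Stat. Soc. B}, 86:1091--1128, 2024.

\bibitem[Gr\"unwald and Koolen(2025)]{GK}
P.~Gr\"unwald and W.~M. Koolen. Supermartingales for one-sided tests: Sufficient monotone likelihood ratios are sufficient. arXiv:2502.04208, 2025.

\bibitem[Karlin(1968)]{Karlin}
S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.

\bibitem[Koobs and Koning(2026)]{KK}
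S.~Koobs and N.~W. Koning. Equivalence testing with data-dependent and post-hoc equivalence margins. arXiv:2603.16213, 2026.

\bibitem[P\'erez-Ortiz et~al.(2024)]{PLHG}
M.~F. P\'erez-Ortiz, T.~Lardy, R.~de~Heide, and P.~Gr\"unwald. E-statistics, group invariance and anytime-valid testing. \emph{Ann. Statist.}, 52:1410--1432, 2024.

\bibitem[Pratt(1981)]{Pratt}
J.~W. Pratt. Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.}, 76:103--106, 1981.

\bibitem[Pr\'ekopa(1973)]{Prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[Ramdas et~al.(2020)]{RRLK20}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen. Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167, 2020.

\bibitem[Ramdas et~al.(2022)]{RRLK22}
A.~Ramdas, J.~Ruf, M.~Larsson, and W.~M. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. \emph{Internat. J. Approx. Reason.}, 141:83--109, 2022.

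\bibitem[Rockafellar(1970)]{Rockafellar}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Wang and Ramdas(2024)]{WR}
H.~Wang and A.~Ramdas. Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. arXiv:2310.03722, 2024.

\end{thebibliography}

\appendix

\section{Series-Parallel Designs Suffice}

We use a consequence of the basic composition formula \citep{Karlin}: if $g,\tilde g,h$ are positive, integrable and log-concave, and $\tilde g/g$ is increasing (decreasing), then so is $(\tilde g*h)/(g*h)$.

\begin{proof}[Proof of Theorem~\ref{thm:super}(a)]
For positive, integrable, log-concave $g_1,\dots,g_m$, put
\[
G(\delta)=\int_{c^\top\theta=\delta}\ \prod_{j=1}^m g_j(x_j^\top\theta)\,d\theta .
\]
Let $\tilde G$ arise by replacing one $g_l$ by another such function $\tilde g_l$, with $\tilde g_l/g_l$ monotone. We claim that $\tilde G/G$ is monotone, in a direction that depends only on $\cX$, on $l$ and on the direction of $\tilde g_l/g_l$.

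We use induction on $m$. For $m=1$ we have $G(\delta)=g_1(a\delta)$ with $a\ne0$, and the claim is clear. For $m>1$, let $i,j$ be the two edges produced by the last operation in the construction of the network.

If that operation was a doubling, then $x_j=ax_i$ with $a\ne0$. Delete edge $j$ and replace $g_i(u)$ by $g_i(u)g_j(au)$.

If it was a subdivision, then $c$ and the remaining design points span a hyperplane containing neither $x_i$ nor $x_j$. Let $e$ be its normal, scaled so that $x_j^\top e=1$, and let $a=x_i^\top e\ne0$. Write $\theta=\theta'+te$ with $x_j^\top\theta'=0$, and integrate over $t$. Up to a constant, this removes $g_j$ and replaces $g_i(u)$ by $\int g_i(u+at)g_j(t)\,dt$. As linear forms in $\theta'$, the remaining vectors represent the network with edge $j$ contracted.

In both cases the new function is positive, integrable and log-concave. A monotone ratio at $i$ or $j$ becomes a monotone ratio of new functions, with its direction kept or reversed according to the index and the sign of $a$. This proves the claim.

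Now fix $y^n$ and let the next design point be $x_l$. We may assume $Z_{n+1}\in B_n$. For $\epsilon>0$, let $g_j(u)$ be $e^{-\epsilon u^2}$ times the product of $f(y_i-u)$ over the observations $i\le n+1$ taken at $x_j$. For $y<y'$, the ratio $f(y'-u)/f(y-u)$ increases in $u$. So the claim applies when $y_{n+1}$ changes from $y$ to $y'$.

In $G$, the integral over the nuisance directions orthogonal to $B_n$ is Gaussian. It equals $C_\epsilon e^{-\epsilon Q(\delta,b)}$ for a constant $C_\epsilon$ and a nonnegative quadratic form $Q$ on $\R\times B_n$. By monotone convergence, $G/C_\epsilon\to L_{n+1}$ as $\epsilon\downarrow0$. Therefore $L_{n+1}(\delta;y^n,y')/L_{n+1}(\delta;y^n,y)$ is monotone in $\delta$, in the same direction for all $y<y'$. The predictive densities thus have MLR in $y$ or in $-y$, and Proposition~\ref{prop:mlr} bounds \eqref{eq:step} by one.
\end{proof}

\section{No Other Designs Do}\label{app:converse}

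Throughout this appendix and the next, $f$ is regular. We first show that (S) constrains the path of maximum likelihood fits.

Write $\eta=(s,b)$ for unknown scale, and $\eta=b$, $s=1$ for known scale. Let $q_{\delta,\eta}(y\mid x)=sf(sy-\delta X-b^\top Z)$. A \emph{weighted sample} is a finite list of points $\xi_i=(X_i,Z_i)\in\cX$ with outcomes $y_i$ and weights $\omega_i>0$. We require that the $Z_i$ span $\R^d$ and, for unknown scale, that $(y_i)$ is not of the form $(b^\top Z_i)$. Put
\[
\ell(\delta,\eta)=\sum_i\omega_i\ln q_{\delta,\eta}(y_i\mid\xi_i).
\]
Since $\psi''>0$ and $\psi$ grows at least linearly, $\ell(\delta,\cdot)$ has a negative definite Hessian and compact upper level sets. Its unique maximiser $\hat\eta(\delta)$ is $C^2$ in $\delta$ and the weights, by the implicit function theorem.

\begin{lemma}\label{lem:plug}
Suppose $M$ is a $P_\delta$-supermartingale for every fixed design with values in $\cX$. For every weighted sample and every $x\in\cX$, the densities $\hat q_{\delta'}=q_{\delta',\hat\eta(\delta')}(\cdot\mid x)$ satisfy
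\begin{equation}\label{eq:plug}
\int\hat q_\delta\,\hat q_{\delta^+}/\hat q_{\delta_0}\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By assumption, \eqref{eq:step} is at most one for almost every $y^n$. The likelihood \eqref{eq:lik} is continuous in $y^n$ by dominated convergence; for unknown scale we exclude vectors of the form $(b^\top Z_i)$. By Fatou's lemma, \eqref{eq:step} is lower semicontinuous in $y^n$, so the bound holds for every such $y^n$.

Suppose first that the weights are integers. Take the history that repeats $(\xi_i,y_i)$ exactly $N\omega_i$ times, with next design point $x$. At parameter $\delta'$ the posterior is proportional to $s^{-d-1}e^{N\ell(\delta',\eta)}$. We have $q_{\delta',\eta}\le s\max f$, and $(1+s)s^{-d-1}e^{N\ell}$ is integrable for large $N$. Laplace's method therefore gives $\pi_{\delta'}(y)\to\hat q_{\delta'}(y)$ for every $y$ as $N\to\infty$. Fatou's lemma yields \eqref{eq:plug}. Rational weights follow by scaling, and real weights by continuity of $\hat\eta$ and Fatou's lemma again.
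\end{proof}

The next lemma says that, outside series-parallel designs, the influence of some design point on the weighted least squares estimate of $\delta$ can change sign. For currents in electrical networks this idea is due to \citet{Duffin}.

We need three facts about the beta invariant of the matroid of $c,x_1,\dots,x_m$, which is connected by Definition~\ref{def:sp}.
\begin{enumerate}
\item[(i)] It is a positive integer, equal to that of the dual matroid \citep{Crapo}.
\item[(ii)] It equals one exactly when $\cX$ is series-parallel \citep{Brylawski}.
\item[(iii)] It counts the bounded regions into which the hyperplanes $\{k_j=0\}$ cut the affine space $\{k\in\R^m:\sum_jk_jx_j=c\}$. This is the bounded-region formula \citep{GZ}, applied to the dual matroid.
\end{enumerate}
For $w\in(0,\infty)^m$, let $H=\sum_jw_jx_jx_j^\top$, $v_j=x_j^\top H^{-1}c$ and $r_j=x_j^\top H^{-1}x_1$.

\begin{lemma}\label{lem:balance}
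If $\cX$ is not series-parallel, then after renumbering its points there is $w\in(0,\infty)^m$ with $v_1=0$ and $v_jr_j\ne0$ for some $j$.
\end{lemma}

\begin{proof}
By (i)--(iii) there are two bounded regions. They lie on opposite sides of some hyperplane, say $\{k_1=0\}$. So there are a vertex with $k_1>0$ and a vertex with $k_1<0$.

At a vertex $k$, the points $x_j$ with $k_j\ne0$ are linearly independent. Extend them to a basis within $\cX$, and give weight $1$ to the basis and $0$ to the other points. Since $c=\sum_jw_jv_jx_j$, we get $v_1=k_1$ at both of our vertices. By continuity, $v_1$ takes both signs on $(0,\infty)^m$.

Move from a point with $v_1>0$ to one with $v_1<0$, changing one weight at a time. Let $w_j$ be the weight being changed when $v_1$ first vanishes. The function $v_1\det H=x_1^\top\operatorname{adj}(H)c$ is affine in $w_j$, because $w_j$ multiplies a matrix of rank one. It is not constant on this segment. Hence $\partial v_1/\partial w_j=-v_jr_j$ is nonzero at the point where $v_1=0$.
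\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}(b)]
By subtracting $\delta_0X_i$ from $Y_i$, we may assume $\delta_0=0$. Take $w$ from Lemma~\ref{lem:balance}. For a weighted sample, put
\[
\Psi_j(u)=\sum_{i:\,\xi_i=x_j}\omega_i\psi(y_i-u).
\]
Let $\theta(\delta)$ minimise $\sum_j\Psi_j(x_j^\top\theta)$ subject to $c^\top\theta=\delta$, and let $u(\delta)=x_1^\top\theta(\delta)$ be the fitted value at $x_1$.

It suffices to find a sample with $u'(0)=0\ne u''(0)$. For every small $\delta^+>0$ there is then a $\delta<0$ with $u(\delta)=u(\delta^+)\ne u(0)$. At $x=x_1$, the left side of \eqref{eq:plug} becomes
\[
\int\frac{f(y-u(\delta^+))^2}{f(y-u(0))}\,dy>1,
\]
so (S) fails by Lemma~\ref{lem:plug}.

Suppose that
\begin{equation}\label{eq:jets}
(\Psi_j'(0),\Psi_j''(0),\Psi_j'''(0))=(I_j,w_j,\kappa_j)\ \text{ for all }j,
\qquad\sum_jI_jx_j=0 .
\end{equation}
Then $\theta(0)=0$. Differentiating the Lagrange condition $\sum_j\Psi_j'(x_j^\top\theta(\delta))x_j=\lambda(\delta)c$ once and twice at $0$ gives
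\[
H\theta'=\lambda'c,\qquad H\theta''+\sum_j\kappa_j(x_j^\top\theta')^2x_j=\lambda''c .
\]
As $c^\top\theta'=1$, we have $\theta'=H^{-1}c/(c^\top H^{-1}c)$, and so $u'(0)=0$. Multiplying the second equation by $x_1^\top H^{-1}$ and using $v_1=0$ gives
\begin{equation}\label{eq:curv}
u''(0)=-(c^\top H^{-1}c)^{-2}\sum_j\kappa_jv_j^2r_j .
\end{equation}
It remains to arrange \eqref{eq:jets} with this sum nonzero.

The triples in \eqref{eq:jets} can be chosen separately for each $j$ from the convex cone $\cC$ of positive combinations of the vectors $(-\psi'(y),\psi''(y),-\psi'''(y))$, $y\in\R$. Since $\psi'$ takes both signs and $\psi''>0$, the projection of $\cC$ onto the first two coordinates has $(0,1)$ in its interior. Linear maps commute with relative interiors of convex sets \citep[Theorem~6.6]{Rockafellar}. So some $(0,1,\kappa_*)$ lies in the relative interior of $\cC$.

Start from the triples $w_j(0,1,\kappa_*)$, which satisfy \eqref{eq:jets}. Each can be perturbed slightly within the span of $\cC$. We only need a perturbation that preserves \eqref{eq:jets} and changes the sum in \eqref{eq:curv}.

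If $\cC$ spans $\R^3$, change $\kappa_j$ alone, for an index with $v_jr_j\ne0$.

Otherwise its span is a plane $\kappa=aw+a'I$, so that $-\psi'''=a\psi''-a'\psi'$. Here $a'\ne0$, because $f$ is not exceptional. For small $t\neq0$, take $I_j=t(w_jr_j-\mathbf 1_{j=1})$ and $\kappa_j=aw_j+a'I_j$. Then $\sum_jI_jx_j=t(HH^{-1}x_1-x_1)=0$. Since $v_1=0$, the sum in \eqref{eq:curv} changes by
\[
a't\sum_jw_jv_j^2r_j^2\ne0 .\qedhere
\]
\end{proof}

To complete Example~\ref{ex:designs}, let $f$ be log-gamma, so that $\kappa_j=aw_j$ with $a\ne0$. Let $x_1$ be the middle dose, choose $w$ so that this dose is the weighted mean dose, and take $I_j=0$. Then $H^{-1}x_1=(0,1)/\sum_lw_l$. Hence $v_1=0$ and $r_j=1/\sum_lw_l$ for all $j$, so \eqref{eq:curv} is nonzero and (S) fails.

\section{The Two-Sample t-Test}

\begin{proof}[Proof of Theorem~\ref{thm:super}(c)]
Suppose (S) holds for all $\delta_0<\delta^+$ and all fixed allocations. We show that $f$ is exceptional.

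Take two distinct outcomes with $X=0$ and unit weights. After an affine change of these outcomes, their log-likelihood is maximal at $(s,b)=(1,0)$. Let $-J$ be its Hessian there. Add outcomes $y_1,y_2$ with $X=1$ and weights $t\omega_1,t\omega_2$. As $t\downarrow0$, the implicit function theorem gives
\[
\hat\eta(\delta)=(1,0)+tJ^{-1}g(\delta)+o(t),\qquad
g(\delta)=\sum_{i=1}^2\omega_i\big[(1,0)+\psi'(y_i-\delta)(-y_i,1)\big].
\]
Fix $\delta_0$ and $h>0$. Let the subscripts $-,0,+$ refer to the parameters $\delta_0-h,\delta_0,\delta_0+h$, and let the next observation have $X=0$. Expanding squares shows that \eqref{eq:plug} is equivalent to
\[
\int\frac{(\sqrt{\hat q_-\hat q_+}-\hat q_0)^2}{\hat q_0}\le\int\big(\sqrt{\hat q_+}-\sqrt{\hat q_-}\big)^2 .
\]
Divide by $t^2$ and let $t\downarrow0$. On the left use Fatou's lemma. On the right use that the family $sf(sy-b)$ is differentiable in quadratic mean, since it is smooth with finite, continuous Fisher information \citep[Lemma~7.6]{vdV}. We obtain
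\[
\|J^{-1}(g_-+g_+-2g_0)\|\le\|J^{-1}(g_--g_+)\|
\]
in the Fisher information norm at $(1,0)$. This is a norm because the scores $1-y\psi'(y)$ and $\psi'(y)$ are linearly independent. In Euclidean norm, therefore,
\begin{equation}\label{eq:fold}
|g_-+g_+-2g_0|\le C\,|g_--g_+|,
\end{equation}
where $C$ does not depend on $\delta_0$, $h$, $y_i$ or $\omega_i$.

Put
\[
D(r)=\psi'(r+h)-\psi'(r-h)>0,\qquad
\rho_h(r)=\frac{\psi'(r+h)+\psi'(r-h)-2\psi'(r)}{D(r)} .
\]
Given $r_1,r_2\in\R$, choose $\delta_0=-(r_1+r_2)/2$, $y_1=-y_2=(r_1-r_2)/2$ and $\omega_i=1/D(r_i)$. Then $y_i-\delta_0=r_i$ and $g_--g_+=(0,2)$. The first coordinate of $g_-+g_+-2g_0$ is $-(r_1-r_2)(\rho_h(r_1)-\rho_h(r_2))/2$. So \eqref{eq:fold} gives
\[
|r_1-r_2|\,|\rho_h(r_1)-\rho_h(r_2)|\le4C .
\]
Letting $r_2\to\infty$ shows that $\rho_h$ is constant, for each $h$. As $h\downarrow0$, $\rho_h(r)/h\to\psi'''(r)/(2\psi''(r))$. Hence $\psi'''/\psi''$ is constant.
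\end{proof}

\section{The Cost of Supermartingales}

A test supermartingale remains a supermartingale when the null parameter is switched from step to step. This is the fork-convexity argument of \citet{RRLK22}, who used it to separate e-processes from supermartingales when testing exchangeability. We construct a design in which nearly all the evidence comes from one design point, and a distant null parameter imitates the alternative at that point.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
For logistic errors, $\psi'(y)=\tanh(y/2)$. Let $K(u)=\ex[\psi(\varepsilon+u)-\psi(\varepsilon)]$. This function is even and strictly convex, with $K(0)=0$, $|K'|<1$, $K'(u)\to1$ as $u\to\infty$, and $K(u)\le u^2/4$.

For a large integer $A$, use the points
\[
x_1=(0,A),\qquad x_2=(1,1),\qquad x_3=(2/A,1/A)
\]
periodically, with frequencies $(w_1,w_2,w_3)$ proportional to $(2/A,1,3A)$. For $\delta\le1$ write $D=1-\delta$, and let $b_\delta$ be the unique minimiser of
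\[
F_\delta(b)=\frac2A K(Ab)+K(D-b)+3A\,K\Big(\frac{2D-b}{A}\Big).
\]
Put $u_j(\delta)=x_j^\top(D,-b_\delta)$, and note that $b_1=0$.

\emph{Step 1: predictive densities.} Work under $P_1$, so that $Y_i=X_i+\varepsilon_i$, and fix $\delta$. The posterior of $b$ is proportional to $e^{-nG_n(b)}$, where
\[
G_n(b)=\frac1n\sum_{i\le n}\big[\psi(\varepsilon_i+DX_i-bZ_i)-\psi(\varepsilon_i)\big].
\]
These functions are convex and $A$-Lipschitz, and almost surely they converge pointwise to $w_2F_\delta$. So for each $\epsilon>0$ there is $a>0$ such that, eventually, $G_n(b)-G_n(b_\delta)\ge a|b-b_\delta|$ whenever $|b-b_\delta|\ge\epsilon$. Also $\int e^{-n(G_n(b)-G_n(b_\delta))}db\ge2/(nA)$. It follows that the posterior mean of $e^{A|b-b_\delta|}$ tends to $1$.

Since $\psi$ is $1$-Lipschitz, the predictive density $\pi_{\delta,i}$ at step $i$ therefore satisfies
\[
\sup_y\big|\ln\pi_{\delta,i}(y)-\ln f(y-\delta X_i-b_\delta Z_i)\big|\to0 .
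\]
Along the steps that use $x_j$, this gives
\begin{equation}\label{eq:incr}
\ln\frac{\pi_{1,i}(Y_i)}{\pi_{\delta,i}(Y_i)}=\psi(\varepsilon_i+u_j(\delta))-\psi(\varepsilon_i)+o(1).
\end{equation}
By the law of large numbers, $n^{-1}\ln M_n\to R:=\sum_jw_jK(u_j(0))$.

\emph{Step 2: an imitating null parameter.} We have $F_\delta'(D)=2K'(AD)-3K'(D/A)$. For large $A$ this is positive at $D=1$, and it tends to $-1$ as $D\to\infty$. So it vanishes at some $D>1$. For the corresponding $\delta_*<0$ we have $b_{\delta_*}=D$, that is, $u_2(\delta_*)=0$.

Let $\delta_{(i)}=\delta_*$ at the steps using $x_2$, and $\delta_{(i)}=0$ at the others. If $S$ is a test supermartingale for $\Hnull$, then
\[
S_n\prod_{i=2}^n\frac{\pi_{\delta_{(i)},i}(Y_i)}{\pi_{1,i}(Y_i)}
\]
is a nonnegative $P_1$-supermartingale, since each factor changes the conditional law of that step from $P_1$ to a null law. It is therefore almost surely bounded. By \eqref{eq:incr},
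\[
\limsup_n n^{-1}\ln S_n\le w_1K(u_1(0))+w_3K(u_3(0)).
\]

\emph{Step 3: comparison.} Let $A\to\infty$. We have $F_0'(0)<0$, and $F_0'(b)\to2-K'(1-b)>0$ for every fixed $b>0$. Hence $0<b_0\to0$. The three terms of $F_0(b_0)$ are the numbers $w_jK(u_j(0))/w_2$. The first is at most $2b_0$, the third is at most $3/A$, and the second tends to $K(1)>0$. For large $A$, the bound of Step~2 is thus at most $\gamma R$, and $R>0$.
\end{proof}

\end{document}
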